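\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\title{Undecidability of XYZ-type correlation inequalities\\ with free variables, and some implications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $U_1,\ldots,U_n,Z_1,\ldots,Z_s$ be independent uniform random variables on $(0,1)$, and let $E_Q$ be the event that the $U_i$ respect a partial order $Q$. The free variables $Z_j$ are not constrained by $Q$. Let $F$ be an intersection of unions of pairwise comparisons among $U_1,\ldots,U_{10},Z_1,\ldots,Z_s$. We prove that no algorithm can decide, given $s$ and $F$, whether
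\[
P(F\mid E_Q)\leq P(F\mid E_Q\cap\{U_1<Z_1\})
\]
holds for all $n\geq10$ and all $Q$. This gives a negative answer to a problem of Jacobovic and Zuk, when that problem is read as asking for a computable criterion for validity under every partial order. The case without free variables remains open. The proof rests on a stability theorem for order polytopes, with constants independent of $n$. It implies that conditional laws of $U_1$ can converge to $\mathrm{Beta}(\alpha,1)$ only if $\alpha$ is an integer. For random points in $[0,1]^k$ conditioned on dominance relations, again with free points allowed, we show that the universal validity of an inequality between the probabilities of two ordering events is decidable if and only if $k=1$.
\end{abstract}

\section{Introduction}

Write $[n]\equiv\{1,\ldots,n\}$, and let $U_1,U_2,\ldots$ and $Z_1,Z_2,\ldots$ be independent and uniform on $(0,1)$. For a partial order $Q$ on $[n]$ with strict relation $<_Q$, put
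\[
E_Q\equiv\{U_i<U_j\text{ whenever }i<_Qj\}.
\]
Probability and expectation given $E_Q$ are denoted by $P_Q$ and $\E_Q$. Under $P_Q$ the vector $U=(U_1,\ldots,U_n)$ is uniform on the order polytope of $Q$, and its ranks form a uniformly random linear extension of $Q$. The variables $Z_j$ do not appear in $E_Q$, and we call them \emph{free}.

An \emph{ordering event} is a finite intersection of finite unions of comparisons between two of the variables $U_1,\ldots,U_{10},Z_1,\ldots,Z_s$, for some $s$. Up to a null set, every event determined by the relative order of these variables has this form, since each unwanted total order is excluded by one union. Call an ordering event $F$ \emph{universal} if
\begin{equation}\label{eq:main}
P(F\mid E_Q)\leq P(F\mid E_Q\cap\{U_1<Z_1\})
\end{equation}
for every $n\geq10$ and every partial order $Q$ on $[n]$. Our main theorem says that no algorithm recognizes the universal events.

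The question comes from the work of Jacobovic and Zuk \cite{JZ} on maxima of random points in a hypercube. With $E_{ij}\equiv\{U_i<U_j\}$, their Problem 1 asks for the widest conditions on sets of pairs $F_t,H_r$ that guarantee
\begin{equation}\label{eq:JZ}
P\Big(\bigcap_t\bigcup_{(i,j)\in F_t}E_{ij}\ \Big|\ \bigcap_r\bigcup_{(i,j)\in H_r}E_{ij}\Big)\leq
P\Big(\bigcap_t\bigcup_{(i,j)\in F_t}E_{ij}\ \Big|\ \bigcap_r\bigcap_{(i,j)\in H_r}E_{ij}\Big).
\end{equation}
A single instance can be checked by enumeration, so the interest lies in infinite families. The model family is the XYZ inequality, in which the event is fixed and the partial order is arbitrary. Remark 1 of \cite{JZ} puts it in the form \eqref{eq:JZ}: each relation of $Q$ becomes a singleton $H_r$, and one further set contains a relation of $Q$ together with the added comparison. The same device applies to \eqref{eq:main} after relabelling the variables. Thus no computable criterion determines which families of this kind satisfy \eqref{eq:JZ}.

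The proof encodes Diophantine equations, so it needs a source of integers. The event $F$ sees only ten of the constrained variables, while $Q$ may have any number of other elements and may place those ten near any prescribed real values. We find the integers in the near-equality cases of a moment inequality. Throughout, let
\begin{equation}\label{eq:Delta}
a\equiv\E_QU_1,\qquad b\equiv1-a,\qquad \Delta\equiv a-(2-a)\E_QU_1^2.
\end{equation}
Log-concavity gives $\Delta\geq0$. The same expression vanishes for the law $\mathrm{Beta}(\alpha,1)$ for every real $\alpha>0$. For partial orders, however, we show that a sufficiently small $\Delta$ forces $U_1$ to be the top of a block of coordinates whose values behave like an independent uniform sample. The size of this block and the ranks inside it are the integers that we use.

Section \ref{sec:main} contains the undecidability theorem, its deduction from the stability theorem, and an open problem. Section \ref{sec:related} states and proves the stability theorem and a consequence for random points in a hypercube.

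\subsection{Related literature}

The prototype of \eqref{eq:main} is the following theorem of Shepp \cite{Shepp82}. Its strict form is due to Fishburn \cite{Fishburn}.

\begin{theorem}[XYZ inequality]
For every partial order $Q$ on $[n]$, $n\geq3$,
\[
P_Q(U_1<U_2)\,P_Q(U_1<U_3)\leq P_Q(U_1<U_2,\ U_1<U_3).
\]
\end{theorem}

Winkler \cite{Winkler} classified the pairs of conjunctions of comparisons that are positively correlated under every partial order, and Brightwell \cite{Brightwell} did the same for negative correlation. These classifications involve neither unions nor free variables. The requirement that some variables be free is a disjoint-union hypothesis, of the kind that appears in Shepp's earlier inequality \cite{Shepp80}. Many more inequalities for linear extensions can be found in \cite{CPcorr,CPsurvey}. Shenfeld and van Handel \cite{SvH} described the equality cases of Stanley's inequality. Chan and Pak \cite{CPeq} showed that recognizing equality in its generalized form lies outside the polynomial hierarchy, unless the hierarchy collapses. In those works the inequality is fixed and the partial order is the input. Here the inequality is the input, and we are not aware of an earlier undecidability result in this setting.

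The closest precedent is the theorem of Hatami and Norine \cite{HN} that linear inequalities between graph homomorphism densities are undecidable. We follow their plan: find an inequality that is tight only along a discrete family, and add a large multiple of its defect to a term that encodes a Diophantine equation. For graphs a suitable discrete family was already known from extremal graph theory. For order polytopes it is supplied by Theorem \ref{thm:stability} below. A further difficulty is that \eqref{eq:main} contains only one product of probabilities, so a single defect has to control all the unknowns.

The proof of Theorem \ref{thm:stability} uses three known tools. These are the local form of Pr\'ekopa's theorem \cite{Prekopa} due to Ball, Barthe and Naor \cite{BBN}, a weighted Poincar\'e inequality of the kind studied by Klartag \cite{Klartag}, and the walk on ordered points of an interval analyzed by Randall and Winkler \cite{RW}.

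\section{An undecidability theorem}\label{sec:main}

We use Matiyasevich's nine unknowns theorem, proved in \cite{Jones}: no algorithm decides whether a given $D\in\mathbb{Z}[y_1,\ldots,y_9]$ has a zero in positive integers.

\begin{theorem}\label{thm:main}
From a polynomial $D\in\mathbb{Z}[y_1,\ldots,y_9]$ one can compute an integer $s$ and an ordering event $F$ in $U_1,\ldots,U_{10},Z_1,\ldots,Z_s$ with the following properties.
\begin{enumerate}
\item If $D$ has no zero in positive integers, then $F$ is universal.
\item If $D$ has such a zero, then \eqref{eq:main} fails for some total order $Q$.
\end{enumerate}
Consequently, it is undecidable whether a given ordering event is universal.
\end{theorem}

The proof uses Theorem \ref{thm:stability}, which is proved independently in Section \ref{sec:proofs}. Put $G\equiv\{U_1<Z_1\}$, so that $P_Q(G)=b$. A function on $[0,1]^{10}$ is \emph{piecewise polynomial} if it agrees with an integer polynomial on each of the $10!$ open simplices determined by the order of the coordinates. When applied to a longer vector, it uses the first ten coordinates.

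\begin{lemma}\label{lem:events}
From piecewise polynomials $f_1,f_2$ one can compute an ordering event $F$ and an integer $L\geq1$ such that, for every $Q$,
\[
P_Q(F\cap G)-P_Q(F)P_Q(G)=\frac{a\,\E_Q[(1-U_1)f_1(U)]-b\,\E_Q[U_1f_2(U)]}{2L}.
\]
\end{lemma}

\begin{proof}
Choose $L$ so that, on every simplex, each $f_i$ is a sum of exactly $L$ terms, each of which is $0$ or a monomial with coefficient $\pm1$. Look at the simplex containing $(U_1,\ldots,U_{10})$, and select one of its $L$ terms by the position of the smallest of $L$ free variables. Let $C$ be a comparison of two more free variables. A monomial $U_{i_1}\cdots U_{i_r}$ is the conditional probability, given $U$, of the event $C'$ that $r$ further free variables lie below $U_{i_1},\ldots,U_{i_r}$, respectively. Declare that $F_i$ occurs if $C$, $C\cup C'$ or $C\setminus C'$ occurs, according as the selected coefficient is $0$, $1$ or $-1$. Then
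\[
P_Q(F_i\mid U)=\frac12+\frac{f_i(U)}{2L}.
\]
Do this without using $Z_1$, and set $F\equiv(G\cap F_1)\cup(G^c\cap F_2)$. The claim follows from
\[
P_Q(F\cap G)-P_Q(F)P_Q(G)=aP_Q(F_1\cap G)-bP_Q(F_2\cap G^c).\qedhere
\]
\end{proof}

Next we build a test function from $D$. Write $(x)_r\equiv x(x+1)\cdots(x+r-1)$, and $(y)_j\equiv\prod_l(y_l)_{j_l}$ for a multi-index $j$. Let $d$ be the degree of $2D^2-1$, and expand
\[
2D(y)^2-1=\sum_{|j|\leq d}c_j(y)_j,\qquad c_j\in\mathbb{Z}.
\]
For $u\in[0,1]^{10}$ let $w_1,\ldots,w_9$ be the gaps between consecutive coordinates of $u$, listed from the top. Put $p\equiv10d+62$ and $\omega\equiv u_1(1-u_1)$. With all derivatives taken in $u_1$, define
\[
g_0(u)\equiv\sum_{|j|\leq d}(-1)^{|j|}c_j\,w^j\,(\omega^{p+d})^{(|j|)}.
\]
This function is divisible by $\omega^p$ on each simplex. So we can compute a positive integer $K$ with $|g_0|\leq(2^{-d-1}K-1)\omega^p$. For $\beta\in[0,1]$ define
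\begin{equation}\label{eq:g}
g(\beta,u)\equiv g_0(u)+K\sum_{i=2}^{10}\Big[(1-u_i)^{d+1}\omega^p+p\,u_i\big(\omega^{p-1}+\beta u_1(\omega^{p-1})'\big)\Big].
\end{equation}
The function $g$ is continuous, affine in $\beta$, and divisible by $\omega^{p-2}$ on each simplex.

A \emph{block vector of size $m$} is a random vector $\xi\in[0,1]^{10}$ built from a sample of $m$ independent uniform variables as follows. For some set $I\subseteq[10]$ containing $1$, the coordinates $\xi_i$, $i\in I$, are order statistics of the sample with fixed distinct ranks, and $\xi_1$ is its maximum. The other coordinates are constants. If $I=[10]$, we call $\xi$ \emph{full}, and we let $y_1,\ldots,y_9\geq1$ be the differences between consecutive chosen ranks, listed from the top. The term $g_0$ evaluates $2D^2-1$ at these differences, and the sum in \eqref{eq:g} penalizes constant coordinates.

\begin{lemma}\label{lem:block}
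Let $\xi$ be a block vector of size $m$, let $\beta=1/(m+1)$, and write $\omega=\xi_1(1-\xi_1)$. Then $\E\omega^{p+d}\geq(\beta/3)^{p+d}$. If $\xi$ is full, then
\begin{equation}\label{eq:full}
\E g(\beta,\xi)=\big(2D(y)^2-1\big)\E\omega^{p+d}+K\sum_{i=2}^{10}\E\big[(1-\xi_i)^{d+1}\omega^p\big].
\end{equation}
If $\xi$ is not full, then $\E g(\beta,\xi)\geq\E\omega^{p+d}$.
\end{lemma}

\begin{proof}
The density of $\xi_1$ is $mu^{m-1}$. Hence $\E\omega=\beta m/(m+2)\geq\beta/3$, and Jensen's inequality gives the first claim.

Let $R(u)\equiv(u(1-u))^{p-1}$ and $J_i\equiv p\,\E\big[\xi_i\big(R(\xi_1)+\beta\xi_1R'(\xi_1)\big)\big]$. If $i\in I$, then $\E(\xi_i\mid\xi_1)$ is a constant multiple of $\xi_1$. Since $\int_0^1u^m(R+\beta uR')\,du=0$, we get $J_i=0$. If $i\notin I$, integration by parts gives
\[
J_i=p\,\xi_i(1-\beta m)\E\omega^{p-1}=\xi_i\,p\beta\,\E\omega^{p-1}\geq\xi_i\,\E\omega^p,
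\]
because
\[
\frac{\E\omega^p}{\E\omega^{p-1}}=\frac{p(m+p-1)}{(m+2p)(m+2p-1)}\leq p\beta.
\]
Thus every bracket in \eqref{eq:g} has nonnegative mean. For $i\notin I$ its mean is at least
\[
\big((1-\xi_i)^{d+1}+\xi_i\big)\E\omega^p\geq2^{-d-1}\E\omega^p.
\]
By the choice of $K$, a vector that is not full satisfies $\E g(\beta,\xi)\geq\E\omega^p\geq\E\omega^{p+d}$.

Now let $\xi$ be full. Given $\xi_1=u$, the rest of the sample divides $(0,u)$ into $m$ spacings, and $w_l$ is a sum of $y_l$ of them. The moment formula for the Dirichlet distribution gives
\[
\E(w^j\mid\xi_1=u)=u^{|j|}\frac{(y)_j}{(m)_{|j|}}.
\]
For $r\leq d$, integrating by parts $r$ times produces no boundary terms and yields
\[
(-1)^r\E\big[\xi_1^r(\omega^{p+d})^{(r)}\big]=(m)_r\,\E\omega^{p+d}.
\]
Therefore $\E g_0(\xi)=\E\omega^{p+d}\sum_jc_j(y)_j$, which proves \eqref{eq:full}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
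For a positive integer $M$, to be chosen below, apply Lemma \ref{lem:events} to
\[
f_1\equiv-M(1-u_1)+\frac{g(0,u)}{1-u_1},\qquad f_2\equiv-2M(1-u_1)-\frac{g(1,u)}{u_1}.
\]
We have $\Delta=2b\,\E_Q[U_1(1-U_1)]-a\,\E_Q(1-U_1)^2$ and $g(b,u)=ag(0,u)+bg(1,u)$. So, for the resulting event $F$ and any $Q$, inequality \eqref{eq:main} is equivalent to
\begin{equation}\label{eq:target}
M\Delta+\E_Qg(b,U)\geq0.
\end{equation}

\emph{Suppose that $D(y)=0$ for positive integers $y_1,\ldots,y_9$.} For large $m$, let $Q$ be a total order on $[m]$ with $1$ on top and with $l+1$ lying $y_l$ steps below $l$, for $l\in[9]$. Then $(U_1,\ldots,U_{10})$ is a full block vector, $b=1/(m+1)$ and $\Delta=0$. The first term in \eqref{eq:full} is at most $-(3m+3)^{-p-d}$. Each expectation in the second term is at most $\E_Q(1-U_i)^{p+d+1}=O(m^{-p-d-1})$, since $i$ lies a fixed number of steps from the top. Hence \eqref{eq:target} fails for large $m$, whatever the value of $M$.

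\emph{Suppose that $D$ has no zero in positive integers.} Let $Q$ be arbitrary and put $\varepsilon\equiv10^9\Delta^{1/5}(ab)^{-6}$. Theorem \ref{thm:stability} provides an integer $m\geq1$ and a vector $U^*$, coupled with $U$, such that $\E\|U-U^*\|_\infty\leq\varepsilon$. The law of the first ten coordinates of $U^*$ is a mixture of laws of block vectors of size $m$. With $\beta\equiv1/(m+1)=1-\E U_1^*$, we have $|b-\beta|\leq\varepsilon$. Since $2D(y)^2-1\geq1$ for all positive integers $y_l$, Lemma \ref{lem:block} gives
\begin{equation}\label{eq:slack}
\E g(\beta,U^*)\geq(\beta/3)^{p+d}.
\end{equation}

A nonnegative random variable $X$ with a log-concave density satisfies $\E X^q\leq q!(\E X)^q$ for every integer $q\geq1$ \cite{BP}. By Pr\'ekopa's theorem this applies to $U_1$, to $V\equiv1-U_1$ and to $V^*\equiv1-U_1^*$. Below, $\Lambda,C_1,C_2$ are positive integers computable from $D$.

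Assume first that $\varepsilon\leq b/2$, so that $b/2\leq\beta\leq3b/2$. On each simplex, all first partial derivatives of $g$ are divisible by $(1-u_1)^{p-3}$. As $g$ is continuous,
\[
|g(b,U)-g(\beta,U^*)|\leq\Lambda(V+V^*)^{p-3}\big(|b-\beta|+\|U-U^*\|_\infty\big).
\]
Also $\E\|U-U^*\|_\infty^2\leq\varepsilon$. The Cauchy--Schwarz inequality, the moment bounds and \eqref{eq:slack} now yield
\[
\E_Qg(b,U)\geq(b/6)^{p+d}-C_1b^{p-3}\sqrt{\varepsilon}.
\]
Let $\kappa\equiv(6^{p+d}C_1)^{-2}$. If $\varepsilon\leq\kappa(ab)^{2d+6}$, then $\varepsilon\leq b/2$ and the right-hand side is nonnegative, so \eqref{eq:target} holds.

If instead $\varepsilon>\kappa(ab)^{2d+6}$, then
\[
\Delta\geq(10^{-9}\kappa)^5(ab)^{10d+60}=(10^{-9}\kappa)^5(ab)^{p-2}.
\]
The function $g$ is divisible by $\omega^{p-2}$, and $\omega\leq\min(u_1,1-u_1)$. Since $\min(a,b)\leq2ab$, the moment bounds give $|\E_Qg(b,U)|\leq C_2(ab)^{p-2}$. Thus \eqref{eq:target} holds in this case too if we take $M\equiv C_2(10^9/\kappa)^5$. This number is computed from $D$ without knowing whether $D$ has a zero.
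\end{proof}

\subsection{Remarks and an open problem}

\begin{remark}
For a fixed $Q$, inequality \eqref{eq:main} is checked by counting permutations. Theorem \ref{thm:main} therefore implies that no computable function of $F$ bounds the size of a smallest counterexample. It also implies that every sound proof system with mechanically checkable proofs fails to prove the universality of some universal $F$. Otherwise one could search for a proof and a counterexample in parallel.
\end{remark}

\begin{remark}
The counterexamples in Theorem \ref{thm:main} are total orders. Hence the problem stays undecidable when $Q$ ranges over any class that contains all total orders, such as the series-parallel orders or the orders of width at most two.
\end{remark}

\begin{remark}
The freeness hypothesis can be removed if events that specify positions are allowed, as in Stanley's inequality and in \cite{CPcorr}. Take a uniform linear extension of an arbitrary partial order on $[n]$, $n\geq10+s$, and let the elements $11,\ldots,10+s$ play the roles of $Z_1,\ldots,Z_s$. Let $H$ be the event that they fill the first $s$ positions in increasing order, and $H'$ the event that they fill the last $s$ positions in decreasing order. Both events have positive probability exactly when each of these elements is incomparable to all others. So it is undecidable whether the quartic inequality
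\[
P(H)P(H')\big[P(F\cap G)-P(F)P(G)\big]\geq0
\]
holds for all such partial orders.
\end{remark}

Our argument does not cover the case with neither free variables nor position events, because the free variables are what give access to the moments of $U$.

\begin{problem}
Given $r$ and two events determined by the relative order of $U_1,\ldots,U_r$, is it decidable whether they are nonnegatively correlated under $P_Q$ for all $n\geq r$ and all partial orders $Q$ on $[n]$?
\end{problem}

\section{Some related results}\label{sec:related}

\subsection{A stability theorem}

Let $U$ have law $P_Q$, and let $A\subseteq[n]$. Define $U^A$ by replacing the coordinates of $U$ in $A$ with a fresh sample of $|A|$ independent uniform variables, arranged in the same relative order as before. The other coordinates are unchanged. Let $d_W$ be the Wasserstein distance for the supremum norm, that is, the minimum of $\E\|X-X'\|_\infty$ over couplings. By Kantorovich duality it is also the supremum of $|\E\psi(X)-\E\psi(X')|$ over $1$-Lipschitz functions $\psi$.

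\begin{theorem}\label{thm:stability}
Let $Q$ be a partial order on $[n]$, $n\geq1$, and let $a,b,\Delta$ be as in \eqref{eq:Delta}. Then $\Delta\geq0$, and there is a set $A\subseteq[n]$ whose greatest element in $Q$ is $1$ such that
\[
d_W(U,U^A)\leq10^9\,\frac{\Delta^{1/5}}{(ab)^6}.
\]
\end{theorem}

The inequality $\Delta\geq0$ is a standard consequence of an increasing hazard rate. The new part is the existence of $A$ with a bound that does not depend on $n$. We have not optimized the constant or the exponents.

\begin{remark}
Since $\E U^A_1=|A|/(|A|+1)$, the theorem gives
\[
\Delta\geq10^{-45}(ab)^{30}\inf_{m\geq1}\Big|a-\frac{m}{m+1}\Big|^5,
\]
with $m$ ranging over the integers. If the laws of $U_1$ along a sequence of partial orders converge to $\mathrm{Beta}(\alpha,1)$, $0<\alpha<\infty$, then $\Delta\to0$ and $a\to\alpha/(\alpha+1)$. Hence $\alpha$ is an integer. Every positive integer occurs, by taking a total order with $1$ on top. In particular, the closure of the set of all pairs $(\E_QU_1,\E_QU_1^2)$ meets an algebraic curve in a countably infinite set, so it is not semialgebraic.
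\end{remark}

\subsection{Random points in a hypercube}

Let $X_1,\ldots,X_n$ and the free points $Y_1,\ldots,Y_s$ be independent and uniform in $[0,1]^k$, and let $\prec$ be the coordinatewise order. Put $B_Q\equiv\{X_i\prec X_j\text{ whenever }i<_Qj\}$. An ordering event now means an intersection of unions of comparisons, each between the same coordinate of two of the points $X_1,\ldots,X_{10},Y_1,\ldots,Y_s$.

\begin{theorem}\label{thm:cube}
Fix $k\geq1$. In the following problems the input consists of $s$ and the ordering events, and the inequality is required for all $n\geq10$ and all partial orders $Q$ on $[n]$.
\begin{enumerate}
\item The validity of $P(F\mid B_Q)\leq P(F\mid B_Q\cap\{X_1\prec Y_1\})$ is undecidable.
\item The validity of $P(F\mid B_Q)\leq P(F'\mid B_Q)$ is decidable if $k=1$ and undecidable if $k\geq2$.
\end{enumerate}
\end{theorem}

\begin{remark}
The case $k=1$ of the second part shows that the one product of probabilities in Theorem \ref{thm:main} cannot be dispensed with.
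\end{remark}

\subsection{Proofs}\label{sec:proofs}

\subsubsection{Proof of Theorem \ref{thm:stability}}

Put $T_i\equiv-\log U_i$, and for $t\geq0$ let
\[
S(t)\equiv P_Q(T_1>t),\qquad\Phi\equiv-\log S,\qquad h\equiv\Phi'.
\]
The law of $U_1$ is a mixture of laws of uniform order statistics. So $S$ is a polynomial in $e^{-t}$, positive for $t\geq0$, and $h$ is smooth. Let $\mathcal{L}$ consist of the following linear forms in $(t,x)\in\R\times\R^n$:
\[
-x_i\quad(i\in[n]),\qquad x_j-x_i\quad(i<_Qj),\qquad t-x_1.
\]
For $t>0$, the law $\mu_t$ of $T$ given $T_1>t$ has density proportional to $e^{-\sum x_i}$ on the polyhedron
\[
K_t\equiv\{x:\lambda(t,x)<0\text{ for all }\lambda\in\mathcal{L}\}.
\]
We write $\E_t$ for its expectation and $\partial_i$ for $\partial/\partial x_i$. Marginals of log-concave functions are log-concave \cite{Prekopa}, so $\Phi$ is convex and $h$ is nondecreasing.

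The plan is as follows. If $\Delta$ is small, then $h$ is almost constant on a short interval. This yields an almost constant velocity field $v$ that follows the boundary of $K_t$ as $t$ grows. Its boundary conditions are preserved when one scalar function fixing $0$ and $1$ is applied to all the components. That forces $v$ to be close to the indicator of a set $A$. Finally, coordinates in $A$ are rarely blocked by coordinates outside $A$, so they can be resampled on their own.

\begin{lemma}\label{lem:hazard}
We have $\Delta\geq0$. If $0<\delta\leq10^{-4}ab$ and $\Delta\leq\delta^5$, then $h(2\delta)-h(\delta)\leq4\delta^2$, and every $t\in[\delta,2\delta]$ satisfies
\[
1-S(t)\leq4\delta/b,\qquad a/2\leq h(t)\leq4/b.
\]
\end{lemma}

\begin{proof}
Let $d\nu\equiv e^{-t}S(t)\,dt$ on $(0,\infty)$. Then
\[
\int d\nu=b,\quad\int h\,d\nu=a,\quad\int e^{-t}\,d\nu=\frac{1-\E_QU_1^2}{2},\quad\int e^{-t}h\,d\nu=\E_QU_1^2.
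\]
Expanding the product below gives
\begin{equation}\label{eq:double}
\Delta=2\iint_{t<t'}\big(h(t')-h(t)\big)\big(e^{-t}-e^{-t'}\big)\,d\nu(t)\,d\nu(t')\geq0.
\end{equation}
Convexity gives $\Phi(t')\geq t'\Phi(t)/t$ for $t'\geq t>0$, and therefore $b\leq t+t/\Phi(t)$. Thus $\Phi(t)\leq2t/b$ for $t\leq b/2$. This proves the bound on $1-S(t)$. For $t\leq b/4$ it also gives $h(t)\leq\Phi(b/2)/(b/4)\leq4/b$.

On $[0,3\delta]$ the density of $\nu$ is at least $1/2$, and so is $e^{-t}$. Restricting \eqref{eq:double} to $t<\delta$ and $2\delta<t'<3\delta$ gives $\Delta\geq\delta^3(h(2\delta)-h(\delta))/4$. Restricting it to $t<\delta/2$ and $t'>\delta$ gives
\[
\Delta\geq\frac{\delta^2}{8}\int_\delta^\infty\big(h-h(\delta)\big)\,d\nu\geq\frac{\delta^2}{8}\big(a-b\,h(\delta)\big).
\]
Hence $h(\delta)\geq a-8\delta^3\geq a/2$.
\end{proof}

\begin{lemma}\label{lem:field}
For every $\delta>0$ there are $t\in[\delta,2\delta]$ and a map $v:K_t\to[0,1]^n$ in the Sobolev space $W^{1,2}(K_t,\mu_t)$ such that
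\[
\cE\equiv\E_t\sum_{i,j}(\partial_jv_i)^2\leq\frac{h(2\delta)-h(\delta)}{\delta},
\]
and whose traces on the facets of $K_t$ satisfy
\begin{equation}\label{eq:boundary}
v_i=0\text{ on }\{x_i=0\},\qquad v_i=v_j\text{ on }\{x_i=x_j\},\qquad v_1=1\text{ on }\{x_1=t\}.
\end{equation}
\end{lemma}

\begin{proof}
We smooth the constraints and use the computation behind the formula of \cite{BBN}. For integers $N\geq1$ let
\[
H(t,x)\equiv\sum_ix_i+\sum_{\lambda\in\mathcal{L}}e^{N\lambda(t,x)},\qquad\Phi_N(t)\equiv-\log\int_{\R^n}e^{-H(t,x)}\,dx.
\]
Write $\langle\cdot\rangle$ for expectation under the density proportional to $e^{-H(t,\cdot)}$. Differentiation under the integral gives $\Phi_N''=\langle\partial_t^2H\rangle-\langle f^2\rangle$, where $f\equiv\partial_tH-\langle\partial_tH\rangle$.

Let $\mathcal{D}\varphi\equiv\sum_i(\partial_i^2\varphi-\partial_iH\,\partial_i\varphi)$. The functions $\mathcal{D}\varphi$, $\varphi\in C_c^\infty(\R^n)$, are dense among square-integrable functions of mean zero, as in \cite{CFM}. Indeed, a square-integrable $z$ orthogonal to all of them is smooth by elliptic regularity and satisfies $\mathcal{D}z=0$. Then $\langle\zeta^2|\nabla z|^2\rangle\leq4\langle z^2|\nabla\zeta|^2\rangle$ for every cutoff function $\zeta$, so $z$ is constant.

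Choose $\varphi$ with $\langle(f-\mathcal{D}\varphi)^2\rangle\leq1/N$. Integration by parts gives
\[
\langle f\,\mathcal{D}\varphi\rangle=-\langle\nabla\partial_tH\cdot\nabla\varphi\rangle,\qquad
\langle(\mathcal{D}\varphi)^2\rangle=\Big\langle\sum_{i,j}(\partial_i\partial_j\varphi)^2+\nabla^2H(\nabla\varphi,\nabla\varphi)\Big\rangle.
\]
Collecting the second derivatives of $H$ in the direction $(1,\nabla\varphi)$, we obtain
\begin{equation}\label{eq:bbn}
\Phi_N''(t)+\langle(f-\mathcal{D}\varphi)^2\rangle=\Big\langle\sum_{i,j}(\partial_i\partial_j\varphi)^2+N^2\sum_{\lambda\in\mathcal{L}}e^{N\lambda(t,x)}\lambda(1,\nabla\varphi)^2\Big\rangle.
\end{equation}
Let $v^N$ be $\nabla\varphi$ with every component truncated to $[0,1]$. Truncation is $1$-Lipschitz and fixes $0$ and $1$. So the right-hand side of \eqref{eq:bbn}, with $v^N$ in place of $\nabla\varphi$, is at most $\Phi_N''(t)+1/N$.

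The functions $\Phi_N$ are convex. By dominated convergence they tend to $\Phi$ plus a constant on $(0,\infty)$, and hence $\Phi_N'\to h$ there. Fatou's lemma gives a point $t\in[\delta,2\delta]$ with
\[
\liminf_N\Phi_N''(t)\leq\big(h(2\delta)-h(\delta)\big)/\delta.
\]
Fix this $t$ and a subsequence attaining the lower limit. On $K_t$, the ratio of the smoothed density to the density of $\mu_t$ is bounded below by a positive constant independent of $N$. It tends to $1$ uniformly on compact subsets of $K_t$. Thus a further subsequence of $v^N$ converges weakly in $W^{1,2}(K_t,\mu_t)$ to a map $v$ with values in $[0,1]^n$. Weak lower semicontinuity on compact subsets, followed by exhaustion, gives the bound on $\cE$.

Consider a facet $\{\lambda(t,x)=0\}$ and a compact subset $\Gamma$ of its relative interior. For large $N$, the inward cylinder $\Gamma_N$ of depth $1/N$ over $\Gamma$ lies in $K_t$, and $e^{N\lambda}\geq e^{-2}$ on it. With $z\equiv\lambda(1,v^N)$, the bound from \eqref{eq:bbn} gives $\int_{\Gamma_N}z^2=O(N^{-2})$ and $\int_{\Gamma_N}|\nabla z|^2=O(1)$. Therefore
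\[
\int_\Gamma z^2\leq2N\int_{\Gamma_N}z^2+\frac2N\int_{\Gamma_N}|\nabla z|^2\longrightarrow0.
\]
The trace operator is weakly continuous, so $\lambda(1,v)=0$ on the facet. This is \eqref{eq:boundary}.
\end{proof}

\begin{lemma}\label{lem:round}
Let $t$ and $v$ be as in Lemma \ref{lem:field}. There is a set $A\subseteq[n]$ such that $B\equiv\sum_i(v_i-\one_A(i))^2$ satisfies
\[
\E_tB\leq100\,\cE,\qquad\big|h(t)-|A|\big|\leq312\,\cE.
\]
\end{lemma}

\begin{proof}
Let $\chi$ be a polynomial with $\chi(0)=0$. Apply the divergence theorem on $K_t$ to the field with components $\chi(v_i)e^{-\sum x_j}$. There is no contribution from infinity, since $v$ is bounded. By \eqref{eq:boundary}, the field is tangent to every facet except $\{x_1=t\}$. The integral of the density of $\mu_t$ over that facet is $h(t)$. Hence
\begin{equation}\label{eq:div}
\E_t\sum_i\big[\chi(v_i)-\chi'(v_i)\,\partial_iv_i\big]=\chi(1)h(t).
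\end{equation}
Let $\|\cdot\|$ be the norm of $L^2(\mu_t;\R^n)$, with products of vectors taken componentwise. For $\chi(z)=z^2(1-z)^2$ we have $|\chi'(z)|\leq2z(1-z)$ on $[0,1]$. So \eqref{eq:div} and the Cauchy--Schwarz inequality give $\|v(1-v)\|^2\leq2\|v(1-v)\|\sqrt{\cE}$, that is,
\begin{equation}\label{eq:idem}
\|v(1-v)\|\leq2\sqrt{\cE}.
\end{equation}

The Brascamp--Lieb inequality \cite{BL,BoL} states that $\Var f\leq\E[(\nabla^2\Psi)^{-1}(\nabla f,\nabla f)]$ for a density $e^{-\Psi}$ on an open convex set, where $\Psi$ is smooth with positive definite Hessian. In the coordinates $z_i=e^{-x_i/2}$, the measure $\mu_t$ has density proportional to $\prod z_i$ on a convex polytope. It follows that
\[
\Var_{\mu_t}f\leq\E_t\sum_iz_i^2\Big(\frac{\partial f}{\partial z_i}\Big)^2=4\,\E_t\sum_i(\partial_if)^2.
\]
With $\bar v\equiv\E_tv$, this gives $\|v-\bar v\|\leq2\sqrt{\cE}$. The function $z(1-z)$ is $1$-Lipschitz on $[0,1]$, so \eqref{eq:idem} yields $\|\bar v(1-\bar v)\|\leq4\sqrt{\cE}$. Put $A\equiv\{i:\bar v_i>1/2\}$. Then $|\bar v_i-\one_A(i)|\leq2\bar v_i(1-\bar v_i)$, and hence $\|v-\one_A\|\leq10\sqrt{\cE}$.

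Finally, take $\chi(z)=3z^2-2z^3$ in \eqref{eq:div}. We have $|\chi(v_i)-\one_A(i)|\leq3(v_i-\one_A(i))^2$ and $\chi'(z)=6z(1-z)$. Therefore
\[
\big|h(t)-|A|\big|\leq3\,\E_tB+6\|v(1-v)\|\sqrt{\cE}\leq312\,\cE.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stability}]
Since $d_W\leq1$, the set $A=\{1\}$ works when $\Delta^{1/5}\geq10^{-4}ab$. Otherwise choose $\delta$ with $\Delta^{1/5}<\delta\leq10^{-4}ab$, and take $t,v,A,B$ from Lemmas \ref{lem:field} and \ref{lem:round}. Put $m\equiv|A|$. By Lemma \ref{lem:hazard},
\[
\cE\leq4\delta\leq10^{-4},\qquad0<a/2-1248\,\delta\leq m\leq5/b.
\]
We return to the coordinates $u_i=e^{-x_i}$. In them, $\mu_t$ is uniform on the part $O$ of the order polytope where $u_1<\bar u\equiv e^{-t}$.

\begin{enumerate}
\item \emph{The greatest element of $A$ is $1$.} Put $W_i\equiv B+|\partial_iB|=B+u_i|\partial B/\partial u_i|$. Since $|\partial_iB|\leq B+\sum_j(\partial_iv_j)^2$,
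\begin{equation}\label{eq:W}
\E_tW_i\leq201\,\cE.
\end{equation}
On almost every line parallel to the $i$-th axis, $v$ is absolutely continuous away from $u_i=0$, and its limits at the facets are its traces. Let $J=(l,r)$ be a segment of such a line inside $O$, and let $\overline{W}_i(J)$ be the average of $W_i$ over $J$. Integrating the derivatives of $(u_i-l)B$ and of $(r-u_i)B$ over $J$ gives
\begin{equation}\label{eq:ends}
B(r)\leq\overline{W}_i(J),\qquad\text{and}\qquad\frac lr\,B(l)\leq\overline{W}_i(J)\quad\text{if }l>0.
\end{equation}
Here we used $u_i-l\leq u_i$ and $l(r-u_i)/r\leq u_i$.

Let $i\in A$. By \eqref{eq:boundary}, we have $B\geq1$ on a facet $\{u_i=1\}$. On a facet $\{u_i=u_j\}$ with $j\notin A$, we have $B\geq(1-v_i)^2+v_i^2\geq1/2$. If $i\neq1$ were maximal in $A$, then almost every full segment of $O$ in direction $i$ would have its upper end on a facet of one of these two kinds. Then \eqref{eq:W} and \eqref{eq:ends} would give $1/2\leq201\,\cE$, which is false. As $A$ is nonempty, $1$ is its greatest element.

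\item \emph{Resampling one coordinate.} Let $\Omega$ be the set of $u\in[0,1]^n$ whose coordinates in $A$ are distinct and lie in $(0,\bar u)$. By the first step, $\mu_t(\Omega)=1$. For $u\in\Omega$ and $i\in A$, let $I=(l_0,r_0)$ be the component of $(0,\bar u)\setminus\{u_j:j\in A,\ j\neq i\}$ that contains $u_i$. Let $\Pi$ be the Markov kernel on $\Omega$ that picks $i$ uniformly from $A$ and resamples $u_i$ uniformly in $I$.

For $u\in O\cap\Omega$, let $J=(l,r)\subseteq I$ consist of the values of $u_i$ in $I$ that keep the point in $O$. For each $i$ these segments partition $O$ up to a null set, so resampling uniformly in $J$ preserves $\mu_t$. If $r<r_0$ or $l>l_0$, the corresponding end of $J$ lies, for almost every $u$, on a facet $\{u_i=u_j\}$ with $j\notin A$. By \eqref{eq:ends}, the total variation distance between the two resampling laws is
\[
1-\frac{|J|}{|I|}\leq\one_{\{r<r_0\}}+\frac lr\,\one_{\{l>l_0\}}\leq4\,\overline{W}_i(J).
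\]
Averaging and using \eqref{eq:W}, we get
\begin{equation}\label{eq:TV}
d_{TV}(\mu_t,\mu_t\Pi)\leq804\,\cE.
\end{equation}

\item \emph{Resampling the block.} The kernel $\Pi$ preserves the coordinates outside $A$ and the relative order inside $A$. Write the sorted values in $A$ as $\eta_1<\cdots<\eta_m$, with $\eta_0=0$ and $\eta_{m+1}=\bar u$. A step picks a uniform $j\in[m]$ and a uniform $\theta\in(0,1)$, and replaces $\eta_j$ by $\theta\eta_{j-1}+(1-\theta)\eta_{j+1}$. The law of a sorted uniform sample from $(0,\bar u)$ is stationary.

Run two copies with the same choices of $j$ and $\theta$, and put $\rho\equiv\sum_jj(m+1-j)|\eta_j-\eta_j'|$. The weights lie in $[1,m^2]$ and have second difference $-2$. So the expected change of $\rho$ in one step is at most
\[
-\frac1m\sum_j|\eta_j-\eta_j'|\leq-m^{-3}\rho.
\]
Let $\psi$ be $1$-Lipschitz. Let $\psi^*(u)$ be its mean after the values in $A$ are replaced by a uniform sample from $(0,\bar u)$ in the same relative order. Then $\Pi\psi^*=\psi^*$, and the coupling gives $|\Pi^q(\psi-\psi^*)|\leq m^3(1-m^{-3})^q$ on $\Omega$ for all $q\geq0$. By telescoping and \eqref{eq:TV},
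\[
|\E_t\psi-\E_t\psi^*|\leq\sum_{q\geq0}\big|(\mu_t-\mu_t\Pi)\,\Pi^q(\psi-\psi^*)\big|\leq1608\,m^6\cE.
\]
\end{enumerate}

Replacing the interval $(0,\bar u)$ by $(0,1)$ changes $\psi^*$ by at most $1-\bar u\leq2\delta$. The oscillation of $\psi$ is at most $1$, so removing the conditioning on $T_1>t$ changes each of the two expectations by at most $1-S(t)\leq4\delta/b$. Altogether,
\[
d_W(U,U^A)\leq1608\,(5/b)^6\cdot4\delta+2\delta+8\delta/b\leq10^9\,\delta/b^6.
\]
There are finitely many sets $A$, so letting $\delta\downarrow\Delta^{1/5}$ completes the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:cube}}

Given $B_Q$, the $k$ coordinate arrays of the points are independent, and each has the law of $(U,Z)$ under $P_Q$. For an event $H$ determined by $(U,Z)$, let $H^{(l)}$ be its copy in coordinate $l$.

\begin{enumerate}
\item We have $\{X_1\prec Y_1\}=\bigcap_lG^{(l)}$ almost surely. By independence, the inequality for $F^{(1)}$ is exactly \eqref{eq:main}, and Theorem \ref{thm:main} applies.

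\item For $k\geq2$, the events $F^{(1)}\cap G^{(2)}$ and $F^{(1)}\cap G^{(1)}$ have conditional probabilities $P_Q(F)P_Q(G)$ and $P_Q(F\cap G)$. Comparing them is again \eqref{eq:main}.

For $k=1$, integrate out the free variables to write $P_Q(F')-P_Q(F)=\E_Qf(U_1,\ldots,U_{10})$. On each of the $10!$ open simplices, $f$ is a computable polynomial with rational coefficients that does not depend on $Q$. If all these polynomials are nonnegative on their simplices, the inequality is valid. Suppose instead that $f(u)<0$ at a point $u$ of an open simplex. For large $n$, take a total order on $[n]$ that gives each $i\in[10]$ the rank $\lceil nu_i\rceil$. Then $(U_1,\ldots,U_{10})\to u$ in probability, so the inequality fails for large $n$. Nonnegativity of a rational polynomial on a simplex is decidable by Tarski's theorem \cite{Tarski}.\qed
\end{enumerate}

\end{document}
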